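# One Pass Is Enough: Estimating Maximization Bias in Fixed-Width Networks with Dense High-Dimensional Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommendation model overestimates the items it ranks highest, because selection favors positive errors. To correct this maximization bias, one needs to know how the predictions would change on a new training set. We show that this can be learned from a single pass of stochastic gradient descent, even when the dimension is proportional to the sample size and the bias does not vanish. The result covers fixed-width networks with smooth bounded gradients, trained on bounded dense features whose projections satisfy a fourth-moment bound. The labels are arbitrary and the loss may be nonconvex. The test inputs need only be bounded and satisfy a second-moment bound, and they need not overlap with the training inputs.

We prove that pre-activations at typical test inputs are approximately Gaussian, and we estimate their covariance with Hessian–vector products computed during training. This gives an estimator of maximization bias with polynomially small error for Lipschitz predictors and selection rules, together with a monotone correction. Neither uses fresh labels. In a solvable example, reshuffling the data and the linearized bootstrap both miss the variance by a constant factor.

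## 1 Introduction

An advertising platform predicts a click rate for each candidate, selects the highest predictions, and bids according to them. Even if every prediction is unbiased, the selected predictions are too large on average. Double learning (van Hasselt, 2010) removes this effect by letting an independently trained model price the selection. It needs a second training set and a second model at serving time.

Fan, Si and Zhang (2023) proposed variance-adjusting debiasing (VAD) as a cheaper alternative. VAD shrinks the logit by an amount determined by its variance across training runs, evaluated on unlabeled test inputs. Their theory concerns the maximum likelihood estimator in a well-specified generalized linear model of fixed dimension, with Gaussian test features. In applications they estimate the variance by bootstrapping or, for neural networks, by changing the initialization and the data order.

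This leaves open whether the sampling variability of a high-dimensional, possibly misspecified network can be recovered from its one training set. The following example shows the difficulty.

**Example 1.** Run one pass of stochastic gradient descent (SGD) on $N$ samples in dimension $N$, with labels independent of the features and the loss specified in Section 6. Every item has expected score zero, so the entire advantage of a selected item is maximization bias. The average sampling variance of a score is $1$. Reshuffling the data reveals at most $7/16$ of it. The linearized multiplier bootstrap reports about $e-1\approx1.72$. Neither error disappears as $N$ grows.

We answer the question for one-pass training, which is common in click prediction (McMahan et al., 2013). All our results assume fixed width, smooth bounded gradients, and the norm and moment bounds of Section 3. These bounds describe dense features whose dimension is at least of the order of the sample size. They exclude sparse ID features. Our contributions are as follows.

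(1) We prove that, on average over test inputs, the pre-activations are within Wasserstein distance $O(N^{-1/6})$ of a Gaussian. This yields a formula for maximization bias when it is of order one. We assume no model for the labels, no convexity, and no independence among feature coordinates.

(2) We estimate the sampling covariance with average error $O(N^{-1/5}+S^{-1/2})$, using $S$ Hessian–vector products per training sample. For averages over the test distribution, $S=1$ already gives error $O(N^{-1/5})$.

(3) For Lipschitz predictors and selection rules, we recover the value that double learning would report, with error polynomially small in $N$, $S$ and the number of unlabeled test inputs. This gives a monotone correction that competes with the best monotone correction on all top-ranked sets at once, up to a binning error.

The correction addresses maximization bias. It does not address model bias.

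## 2 Related Work

Resampling is known to fail when the dimension is proportional to the sample size (El Karoui and Purdom, 2018; Clarté et al., 2024). Existing remedies use the structure of a linear or generalized linear model (Sur and Candès, 2019; Kline et al., 2020; Zhao and Candès, 2022). In the same regime, Li and Sur (2025) calibrate linear classifiers with Gaussian features, and Park and Lee (2026) study the realized prediction error of logistic models. Bellec and Tan (2024) and Han and Imaizumi (2025) estimate prediction error along gradient descent, for linear models and finite-width networks respectively, under Gaussian or independent-entry designs. Our target is the sampling distribution at inputs from a different population, and our conditions on the features involve only norms and moments.

High-dimensional limits of one-pass SGD go back to Saad and Solla (1995). Ben Arous et al. (2022) and Collins-Woodfin et al. (2024) prove such limits and describe the dynamics in terms of the data distribution. Online inference for SGD has been developed for problems in which the estimation noise is small (Fang et al., 2018; Lunde et al., 2021; Agrawalla et al., 2023). Our algorithm modifies the linearization of the online multiplier bootstrap of Fang et al. To our knowledge, no consistent estimator of the sampling covariance was previously known for nonconvex SGD with order-one noise under moment conditions alone.

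Gupta et al. (2021) and Iyengar et al. (2023) correct the related optimizer's curse in data-driven optimization. We borrow three further ideas. Controlling a function through the fluctuations of its derivative comes from second-order Poincaré inequalities (Chatterjee, 2009). Splitting a Gaussian observation by adding and subtracting noise is data fission (Leiner et al., 2025). Extrapolating in the noise level is SIMEX (Cook and Stefanski, 1994).

## 3 Preliminaries and Problem Setting

An input is represented by a matrix $X\in\mathbb R^{D\times k}$. A model with parameter $w\in\mathbb R^D$ reads it through the $k$ pre-activations $X^\top w$. Starting from a deterministic $w_0$, training runs

$$
w_t=w_{t-1}+X_t\,g_t(X_t^\top w_{t-1}),\qquad t=1,\dots,N. \tag{1}
$$

The random map $g_t:\mathbb R^k\to\mathbb R^k$ contains the label and the step size. For SGD, $g_t(z)=-\eta_t\nabla_z\,\mathrm{loss}(z,Y_t)$. We write $\|\cdot\|$ for Euclidean and operator norms, and fix $K\ge1$.

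**Assumption 3.1 (Training stream).** The pairs $(X_t,g_t)$ are independent across $t$. Moreover, $\|X_t\|\le1$, and $\mathbb E\|X_t^\top v\|^4\le K\|v\|^4/N^2$ for every $v\in\mathbb R^D$.

**Assumption 3.2 (Smoothness).** Each $g_t$ is three times continuously differentiable. It and its first three derivatives are bounded in norm by $K$.

**Assumption 3.3 (Test inputs).** A test input $U\in\mathbb R^{D\times k}$ is independent of training, with $\|U\|\le1$ and $\mathbb E_{\rm test}[UU^\top]\preceq(K/N)I$.

Here $\mathbb E_{\rm test}$ integrates over $U$ alone, and $\mathbb E$ integrates over all other randomness. The letter $C$ denotes constants that depend only on $k$ and $K$. In particular, they do not depend on $D$, $N$ or $w_0$.

For logistic regression, take $k=1$ and $g_t(z)=\eta_t(Y_t-\phi(z))$, with $\phi$ the sigmoid and $\eta_t$ bounded. Suppose the raw features lie in $\mathbb R^d$, have norm at most $\sqrt d$, and have bounded fourth moments in every unit direction. Dividing them by $\sqrt d$ gives Assumption 3.1 whenever $N=O(d)$.

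For a network with first layer $W$ and a fixed number of further parameters $a$, take

$$
w=(\operatorname{vec}W,\sqrt N\,a),\qquad X=\operatorname{diag}(x,\dots,x,N^{-1/2}I),
$$

where $x$ is the normalized feature vector. Then $X^\top w=(W^\top x,a)$, and (1) trains every layer, with step $\eta_t/N$ for $a$. Assumption 3.2 holds, for example, with log loss, tanh activations, and upper weights parametrized as bounded multiples of $\tanh(a_j)$. A random initialization can be conditioned on, or generated by preliminary steps of the form (1).

The prediction is $f(U)=F(U^\top w_N)$ for a function $F:\mathbb R^k\to[0,1]$. For fixed $U$, define

$$
\bar f(U)=\mathbb Ef(U),\qquad \mu(U)=\mathbb E[U^\top w_N],\qquad V(U)=\operatorname{Cov}(U^\top w_N).
$$

A selection rule gives the input a weight $s(U,U^\top w_N)\in[0,1]$. If $p(U)$ is the true click rate, the calibration gap on the selection is

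$$
\mathbb E_{\rm test}[(f-p)s]
=\underbrace{\mathbb E_{\rm test}[(f-\bar f)s]}_{\text{maximization bias }\mathrm{MB}(s)}
+\underbrace{\mathbb E_{\rm test}[(\bar f-p)s]}_{\text{model bias}} .
$$

**Remark: the double-learning value.** The quantity $\mathbb E_{\rm test}[\bar f s]$ is the expected value that a second model, trained on $N$ fresh samples, assigns to the first model's selection. Since $\mathbb E_{\rm test}[fs]$ is available from unlabeled inputs, estimating this value is equivalent to estimating $\mathrm{MB}(s)$.

## 4 Quantifying Maximization Bias in One-Pass SGD

Let $Z_U\sim\mathcal N(\mu(U),V(U))$, and let $W_1$ be the Wasserstein distance of order one. All proofs are in Appendix A.

**Theorem 4.1.** Under Assumptions 3.1–3.3, the following hold.

(a) $\mathbb E_{\rm test}\,W_1\big(\operatorname{Law}(U^\top w_N\mid U),\ \mathcal N(\mu(U),V(U))\big)\le CN^{-1/6}$.

(b) For every deterministic bounded function $\Psi(U,z)$ that is $1$-Lipschitz in $z$,

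$$
\mathbb E\,\big|\mathbb E_{\rm test}\Psi(U,U^\top w_N)-\mathbb E_{\rm test}\mathbb E\,\Psi(U,Z_U)\big|\le CN^{-1/6}.
$$

**Remark:** 1. Only the training noise at a given input is Gaussian. Both $\mu(U)$ and $V(U)$ may vary across inputs, so the distribution of scores over the test set can be far from Gaussian.

2. Part (b) describes the model that was actually trained, rather than an average over training sets.

3. The fourth moment in Assumption 3.1 cannot simply be replaced by a second moment. Let the training and test inputs be uniform on the $N$ coordinate vectors, and let $g_t$ be an independent random sign. Each centered pre-activation then has a compound Poisson limit.

**Corollary 4.2.** Under Assumptions 3.1–3.3, suppose $F$ and $s(U,\cdot)$ are $\ell$-Lipschitz. Then

$$
\mathbb E\,\big|\mathrm{MB}(s)-\mathbb E_{\rm test}\operatorname{Cov}\big(F(Z_U),s(U,Z_U)\mid U\big)\big|\le C\ell N^{-1/6}.
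$$

## 5 A Split-Curvature Debiasing Algorithm

Write

$$
r_t=X_tg_t(X_t^\top w_{t-1}),\qquad J_t=\nabla g_t(X_t^\top w_{t-1}),\qquad H_t=X_tJ_tX_t^\top .
$$

The linearized multiplier bootstrap runs $\delta_t=(I+H_t)\delta_{t-1}+\xi_tr_t$ from $\delta_0=0$, with independent standard Gaussian $\xi_t$. Its covariance given the data satisfies

$$
R_t=R_{t-1}+H_tR_{t-1}+R_{t-1}H_t^\top+H_tR_{t-1}H_t^\top+r_tr_t^\top. \tag{2}
$$

The fourth term counts some noise twice, because $r_t$ is already evaluated at a noisy parameter. In high dimensions this term matters at leading order. We remove it by running two probes and giving the curvature of each sample, doubled, to only one of them.

**Algorithm 1 (Split-curvature probes)**

1. Set $\delta^{+,j}_0=\delta^{-,j}_0=0$ for $j=1,\dots,S$.
2. At training step $t$, draw a uniform sign $\sigma_t$ and standard Gaussians $\xi_{t,1},\dots,\xi_{t,S}$, all independently. Alongside (1), update
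$$
\delta_t^{\pm,j}=\delta_{t-1}^{\pm,j}+(1\pm\sigma_t)H_t\delta_{t-1}^{\pm,j}+\xi_{t,j}r_t .
$$
3. Output
$$
\hat V(U)=\frac1{2S}\sum_{j=1}^SU^\top\Big(\delta_N^{+,j}(\delta_N^{-,j})^\top+\delta_N^{-,j}(\delta_N^{+,j})^\top\Big)U .
$$

Each weight $1\pm\sigma_t$ has mean one, while their product is zero. The cross-covariance of the probes therefore follows (2) on average, without the fourth term. Each pair costs one Hessian–vector product per sample. The trained model is unchanged, and the test distribution need not be known during training.

**Theorem 5.1.** Under Assumptions 3.1–3.3, the following hold.

(a) $\mathbb E\,\mathbb E_{\rm test}\|\hat V(U)-V(U)\|\le C(N^{-1/5}+S^{-1/2})$.

(b) For every $S\ge1$ and every weight $\omega(U)\in[-1,1]$, which may depend on the training data but not on the $\xi_{t,j}$,

$$
\mathbb E\,\big\|\mathbb E_{\rm test}[\omega(U)(\hat V(U)-V(U))]\big\|\le CN^{-1/5}.
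$$

For a linear score, one pair of probes therefore suffices on the logit scale, which is where VAD operates.

**Corollary 5.2.** Under Assumptions 3.1–3.3, let $k=S=1$ and $l(U)=U^\top w_N$. Let $h:\mathbb R\to[0,1]$ be such that $h$ and $h'$ are $\ell$-Lipschitz, with $\ell\ge1$. Then

$$
\mathbb E\,\big|\mathbb E_{\rm test}[(l-\mu)h(l)]-\mathbb E_{\rm test}[\hat V h'(l)]\big|\le C\ell N^{-1/12}.
$$

For a nonlinear output, double learning uses two independent draws from $\mathcal N(\mu,V)$, and we have only one. Data fission turns it into two independent draws from $\mathcal N(\mu,\lambda V)$ for any $\lambda\ge2$. We then extrapolate to $\lambda=1$.

**Algorithm 2 (Double learning from one training set)**

1. Take $m$ independent unlabeled test inputs $U_i$. Let $z_i=U_i^\top w_N$, and let $\hat V_i$ be the positive semidefinite part of $\hat V(U_i)$.
2. Draw independent $G_i,G_i'\sim\mathcal N(0,I_k)$. For $\lambda\ge2$, set
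$$
z_i^\pm(\lambda)=z_i+\hat V_i^{1/2}\Big(\sqrt{\lambda/2-1}\,G_i\pm\sqrt{\lambda/2}\,G_i'\Big),\qquad
\hat T(\lambda)=\frac1m\sum_{i=1}^mF(z_i^+(\lambda))\,s(U_i,z_i^-(\lambda)).
$$
3. Let $\varepsilon=N^{-1/10}+S^{-1/4}+m^{-1/2}$ and $q=\max\{1,\lceil\log_{45}(1/\varepsilon)\rceil\}$. Put $\lambda(x)=2(1+x)/(1-x)$.
4. Interpolate $\hat T(\lambda(x))$ at $x_j=j/(10q)$, $j=0,\dots,q$, by a polynomial of degree at most $q$. Output its value $\hat T_s$ at $x=-1/3$.

**Theorem 5.3.** Under Assumptions 3.1–3.3, suppose $F$ and $s(U,\cdot)$ are $\ell$-Lipschitz, with $\ell\ge1$. Then

$$
\mathbb E\,\big|\hat T_s-\mathbb E_{\rm test}[\bar f(U)\,s(U,U^\top w_N)]\big|\le C\ell\,\varepsilon^{1/7}.
$$

We next treat hard top-$\alpha$ selection with $\alpha$ unknown. For a nondecreasing map $\pi:[0,1]\to[0,1]$, define

$$
\mathrm{Bias}(\pi)=\sup_\tau\big|\mathbb E_{\rm test}[(\pi(f)-\bar f)\mathbf 1\{f\ge\tau\}]\big|.
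$$

On a top-ranked set $\{f\ge\tau\}$ of mass $\alpha$, the average maximization bias of $\pi(f)$ is at most $\mathrm{Bias}(\pi)/\alpha$ in absolute value.

Fix an integer $M\ge1$, and let $h_j(v)=\min\{1,\max\{0,Mv-j+1\}\}$ for $j=0,\dots,M$. Choose a nondecreasing $\hat\pi:[0,1]\to[0,1]$ that minimizes

$$
\max_{0\le j\le M}\Big|\frac1m\sum_{i=1}^m\pi(f(U_i))\,h_j(f(U_i))-\hat T_{h_j\circ F}\Big|. \tag{3}
$$

This is a linear program in the values $\pi(f(U_i))$.

**Corollary 5.4.** Under Assumptions 3.1–3.3, suppose $F$ is $\ell$-Lipschitz, with $\ell\ge1$. Let $\beta_M=\max_j\mathbb P_{\rm test}\big((j-1)/M<f<j/M\big)$. Then

$$
\mathbb E\Big[\mathrm{Bias}(\hat\pi)-\inf_\pi\mathrm{Bias}(\pi)\Big]\le C\ell M^2\varepsilon^{1/7}+\mathbb E\beta_M .
$$

The infimum is zero whenever $\mathbb E_{\rm test}[\bar f\mid f]$ is nondecreasing in $f$. The bin mass $\beta_M$ can be checked without labels. Serving $\hat\pi(f)$ needs one model and a lookup table, and preserves the ranking if ties are broken by $f$.

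## 6 Comparison with Reshuffling and the Bootstrap

We now verify Example 1. Let $k=1$, $D=N$ and $w_0=0$. Let the training and test inputs be uniform on $\{\pm N^{-1/2}\}^N$. Take independent labels $Y_t$, uniform on $[0,2\pi)$, and set $g_t(z)=\sqrt2\sin(Y_t-z)$. This is SGD for the loss $1-\cos(Y-z)$, and it satisfies Assumptions 3.1–3.3.

Given the past and $X_t$, both $g_t(X_t^\top w_{t-1})$ and $J_t$ have mean zero and second moment one.

**True variance.** We have $\mathbb Ew_t=0$ and $\mathbb E\|w_t\|^2=t$. Hence $\mathbb E_{\rm test}V=1$.

**Reshuffling.** The vector $\tilde w=\sum_t\sqrt2\sin(Y_t)X_t$ does not depend on the data order. It satisfies $\mathbb E\|\tilde w\|^2=N$ and

$$
\mathbb E[w_N^\top\tilde w]=\sum_t\mathbb E\cos(X_t^\top w_{t-1})\ge\sum_t\Big(1-\frac{t-1}{2N}\Big)\ge\frac{3N}4 .
$$

The variance over reshuffles is the conditional variance given the unordered data. Its average is therefore at most $\mathbb E\|w_N-\frac34\tilde w\|^2/N\le7/16$.

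**Linearized bootstrap.** We have $\mathbb E\|\delta_t\|^2=(1+1/N)\mathbb E\|\delta_{t-1}\|^2+1$. The average reported variance is $(1+1/N)^N-1$, which tends to $e-1$.

**Algorithm 1.** The quantity $\mathbb E[(\delta_t^+)^\top\delta_t^-]$ increases by exactly one at each step. Hence $\mathbb E\,\mathbb E_{\rm test}\hat V=1$.

## 7 Conclusion

Under Assumptions 3.1–3.3, one training pass reveals the sampling covariance of a fixed-width network at shifted test inputs. With unlabeled test data, it also determines the maximization bias of Lipschitz selection rules. We do not claim that the exponents are sharp, and the extrapolation step in Theorem 5.3 has a particularly slow guaranteed rate. Sparse embeddings, growing width and multiple epochs are not covered.

## A Proofs

Set $\Lambda=N^{1/40}$. Let $\mathcal F_t$ be generated by the samples and the signs up to time $t$. Assumption 3.1 gives $\mathbb E[X_tX_t^\top]\preceq(C/N)I$. Hence, for every $v\in\mathbb R^D$ and every random vector $c\in\mathbb R^k$,

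$$
\|\mathbb E[X_tc]\|\le CN^{-1/2}(\mathbb E\|c\|^2)^{1/2}, \tag{4}
$$

$$
\|v+X_tc\|^2\le\|v\|^2+\|X_t^\top v\|^2+2\|c\|^2. \tag{5}
$$

Inequality (4) also holds for $U$ under $\mathbb E_{\rm test}$. For deterministic $w$, define

$$
b_t(w)=\mathbb E[X_tg_t(X_t^\top w)],\qquad
A_t(w)=\nabla b_t(w),\qquad
B_t(w)=\mathbb E\big[X_t\,(g_tg_t^\top)(X_t^\top w)\,X_t^\top\big].
$$

Then $\|b_t(w)\|\le CN^{-1/2}$ and $\|A_t(w)\|+\|B_t(w)\|\le C/N$. Put $\bar A_t=\mathbb EA_t(w_{t-1})$.

We first prove an approximate Poincaré inequality for $w_t$. One application shows that $A_t(w_{t-1})$ concentrates. A second shows that the drift $b_t$ is nearly affine over the range of the training noise, even though that noise is not small.

### A.1 Linearizing the dynamics

**Lemma A.1.** Let $M_t$ be $\mathcal F_t$-measurable $k\times k$ matrices with $\|M_t\|\le2K$. Let $R_0=0$ and

$$
R_t=(I+X_tM_tX_t^\top)R_{t-1}(I+X_tM_tX_t^\top)^\top+r_tr_t^\top .
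$$

Then $\mathbb E\operatorname{tr}R_t^p\le CN$ for all $t\le N$ and all integers $1\le p\le41$. In particular, $\mathbb E\|R_t\|^2\le C\Lambda^2$.

*Proof.* Write $R=R_{t-1}$, $X=X_t$, $M=M_t$ and $r_t=Xg$. Then

$$
R_t=R+XMX^\top R+RXM^\top X^\top+XMX^\top RXM^\top X^\top+Xgg^\top X^\top .
$$

Expand $\operatorname{tr}R_t^p$. By cyclicity, every term other than $\operatorname{tr}R^p$ is the trace of a product of bounded $k\times k$ matrices and factors $X^\top R^jX$, whose exponents $j\ge0$ sum to at most $p$.

Since $\|X\|\le1$, Hölder's inequality in the spectral decomposition of $R$ gives $\|X^\top R^jX\|\le\|X^\top R^pX\|^{j/p}$. Therefore

$$
\operatorname{tr}R_t^p\le\operatorname{tr}R^p+C\big(1+\operatorname{tr}(X^\top R^pX)\big).
$$

As $X$ is independent of $R$, we obtain $\mathbb E\operatorname{tr}R_t^p\le(1+C/N)\mathbb E\operatorname{tr}R_{t-1}^p+C$. Iterating proves the first claim. The case $p=40$ gives the second. ∎

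**Lemma A.2.** Let $\Phi$ be a differentiable map from $\mathbb R^D$ to a Euclidean space. Suppose that, for all $w,v$,

$$
\|\Phi'(w)\|\le L_1,\qquad\|\Phi(w+v)-\Phi(w)-\Phi'(w)v\|\le L_2\|v\|^2 .
$$

Then, for $t\le N$,

$$
\mathbb E\|\Phi(w_t)-\mathbb E\Phi(w_t)\|^2\le C\big(\Lambda\,\mathbb E\|\Phi'(w_t)\|_F^2+L_1^2+NL_2^2\big).
$$

*Proof.* For $i\le t$, let $w^{(i)}$ be the run that skips step $i$, and put $\Delta^i_j=w_j-w_j^{(i)}$. Then $\Delta_i^i=r_i$. For $j>i$,

$$
\Delta_j^i=\Delta^i_{j-1}+X_jc_j,\qquad
\|c_j\|\le K\|X_j^\top\Delta^i_{j-1}\|,\qquad
\|c_j-J_jX_j^\top\Delta^i_{j-1}\|\le K\|X_j^\top\Delta^i_{j-1}\|^2 .
$$

By (5), $\|\Delta_j^i\|^4\le\|\Delta_{j-1}^i\|^4+C\|\Delta_{j-1}^i\|^2\|X_j^\top\Delta_{j-1}^i\|^2$. Since $X_j$ is independent of $\Delta^i_{j-1}$, iteration gives $\mathbb E\|\Delta_j^i\|^4\le C$.

Define the tangent vectors $v_j^i=(I+H_j)\cdots(I+H_{i+1})r_i$. By (5) and the fourth-moment assumption,

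$$
\mathbb E\|\Delta_j^i-v_j^i\|^2\le(1+C/N)\,\mathbb E\|\Delta_{j-1}^i-v_{j-1}^i\|^2+C/N^2 .
$$

Hence $\mathbb E\|\Delta_t^i-v_t^i\|^2\le C/N$. Also, $\sum_{i\le t}v_t^i(v_t^i)^\top$ is the matrix $R_t$ of Lemma A.1 with $M_j=J_j$.

The Efron–Stein inequality (Efron and Stein, 1981; Steele, 1986) states that a square-integrable function $Q$ of independent variables satisfies $\operatorname{Var}Q\le\sum_i\mathbb E(Q-Q_i)^2$, whenever $Q_i$ does not depend on the $i$th variable. Apply it to each coordinate of $\Phi(w_t)$, using $\Phi(w_t^{(i)})$, and expand around $w_t$. This gives

$$
\mathbb E\|\Phi(w_t)-\mathbb E\Phi(w_t)\|^2\le3\,\mathbb E\operatorname{tr}\big(\Phi'(w_t)R_t\Phi'(w_t)^\top\big)+CL_1^2+CNL_2^2 .
$$

Finally, $R_t\preceq\Lambda I+R_t^{41}/N$. The trace is therefore at most $\Lambda\|\Phi'(w_t)\|_F^2+L_1^2\operatorname{tr}(R_t^{41})/N$, and Lemma A.1 completes the proof. ∎

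**Lemma A.3.** For deterministic unit vectors $v,v'$,

$$
\operatorname{Var}\big(v^\top B_t(w_{t-1})v'\big)\le C\Lambda N^{-3},\qquad
\mathbb E\|A_t(w_{t-1})-\bar A_t\|_F^2\le C\Lambda^{1/2}N^{-3/2}.
$$

*Proof.* Let $(X,g)$ be a fresh copy of sample $t$, with expectation $\mathbb E_0$, and let $x_1,\dots,x_k$ be the columns of $X$. Let $\psi$ be an entry of $\nabla g$ or of $gg^\top$. For a scalar function $c$ of the fresh sample with $\mathbb E_0c^2\le1$, put $\Phi(w)=\mathbb E_0[c\,\psi(X^\top w)]$.

By (4), we can take $L_1=CN^{-1/2}$. By Cauchy–Schwarz and Assumption 3.1, we can take $L_2=C/N$. Lemma A.2 gives

$$
\operatorname{Var}\big(\mathbb E_0[c\,\psi(X^\top w_{t-1})]\big)\le C\Lambda/N. \tag{6}
$$

The quantity $v^\top B_t(w)v'$ is a sum of $k^2$ expressions of this form, with coefficients $(x_j^\top v)(x_l^\top v')$ of $L^2$ norm at most $C/N$. This proves the first bound.

For the second, fix an entry $\psi=(\nabla g)_{jl}$. Regard $\psi(X^\top w_{t-1})$ as a random element of $L^2$ of the fresh sample, with the randomness coming from $w_{t-1}$. Its covariance operator has trace at most $C$ and, by (6), operator norm at most $C\Lambda/N$. Its kernel $\kappa$ therefore satisfies $\|\kappa\|_{L^2}^2\le C\Lambda/N$.

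The contribution of this entry to $A_t(w)$ is $\mathbb E_0[\psi(X^\top w)x_jx_l^\top]$. After centering at $w=w_{t-1}$, its expected squared Frobenius norm is

$$
\mathbb E_0\mathbb E_0'\big[\kappa\cdot(x_j^\top x_j')(x_l^\top x_l')\big]\le\|\kappa\|_{L^2}\cdot C/N,
$$

where primes denote a second fresh sample. Here we used $\mathbb E_0\mathbb E_0'(x_j^\top x_j')^4\le K/N^2$. Summing over the $k^2$ entries proves the claim. ∎

Let $P_t=(I+\bar A_N)\cdots(I+\bar A_{t+1})$, with $P_N=I$. These matrices are deterministic, and $\|P_t\|\le C$. Let $\zeta_t=r_t-b_t(w_{t-1})$, which is a martingale difference.

**Lemma A.4.** We have $w_N-\mathbb Ew_N=\sum_tP_t\zeta_t+\rho$, where $\mathbb E\,\mathbb E_{\rm test}\|U^\top\rho\|^2\le CN^{-2/5}$.

*Proof.* Put $\Phi_t(w)=b_t(w)-\bar A_tw$ and $e_t=w_t-\mathbb Ew_t$. Then

$$
e_t=(I+\bar A_t)e_{t-1}+\zeta_t+\Phi_t(w_{t-1})-\mathbb E\Phi_t(w_{t-1}).
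$$

The derivative of $\Phi_t$ is $A_t(w)-\bar A_t$, so we can take $L_1=C/N$. By (4) and the fourth-moment assumption, we can take $L_2=CN^{-3/2}$. Lemmas A.2 and A.3 give

$$
\mathbb E\|\Phi_t(w_{t-1})-\mathbb E\Phi_t(w_{t-1})\|^2\le C\Lambda^{3/2}N^{-3/2}.
$$

Unrolling the recursion and using Minkowski's inequality yields $\mathbb E\|\rho\|^2\le C\Lambda^{3/2}N^{1/2}$. Assumption 3.3 contributes a factor $K/N$, and $\Lambda^{3/2}N^{-1/2}\le N^{-2/5}$. ∎

For fixed $U$, define

$$
d_t=U^\top P_t\zeta_t,\qquad V_t=\mathbb E[d_td_t^\top],\qquad V^\circ=\sum_tV_t .
$$

Assumptions 3.1 and 3.2 give $\|V_t\|\le C/N$ and $\mathbb E\|d_t\|^3\le CN^{-3/2}$. Since $V^\circ$ is the covariance of $\sum_td_t$, Lemma A.4 and Cauchy–Schwarz give

$$
\|V^\circ\|\le C,\qquad\mathbb E_{\rm test}\|V-V^\circ\|\le CN^{-1/5}. \tag{7}
$$

We also have $\mathbb E[d_td_t^\top\mid\mathcal F_{t-1}]=U^\top P_t(B_t-b_tb_t^\top)P_t^\top U$, with $B_t$ and $b_t$ evaluated at $w_{t-1}$. Moreover, $\mathbb E_{\rm test}\|U^\top P_tb_t\|^2\le C/N^2$. The first bound of Lemma A.3 therefore gives

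$$
\sum_t\mathbb E\,\mathbb E_{\rm test}\Big(\big\|\mathbb E[d_td_t^\top\mid\mathcal F_{t-1}]-V_t\big\|+\big\|U^\top P_tB_t(w_{t-1})P_t^\top U-V_t\big\|\Big)\le C\Lambda^{1/2}N^{-1/2}. \tag{8}
$$

### A.2 The Gaussian approximation

*Proof of Theorem 4.1.* Fix $U$ and a $1$-Lipschitz function $\psi$ on $\mathbb R^k$. Let $\psi_a$ be its convolution with $\mathcal N(0,a^2I)$, where $a=N^{-1/6}$. Then $|\psi_a-\psi|\le Ca$, and the $j$th derivative of $\psi_a$ is bounded by $Ca^{1-j}$ for $j=1,2,3$.

Let $d_t'\sim\mathcal N(0,V_t)$ be independent of each other and of training. Following Lindeberg's method, compare

$$
\mathbb E\psi_a\Big(\sum_{j<t}d_j+d_t+\sum_{j>t}d_j'\Big)
\quad\text{with}\quad
\mathbb E\psi_a\Big(\sum_{j<t}d_j+d_t'+\sum_{j>t}d_j'\Big).
$$

Expand in the $t$th summand, conditionally on $\mathcal F_{t-1}$ and the later Gaussians. The first-order terms have mean zero. The difference is therefore at most

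$$
Ca^{-1}\,\mathbb E\big\|\mathbb E[d_td_t^\top\mid\mathcal F_{t-1}]-V_t\big\|+Ca^{-2}N^{-3/2}.
$$

This bound does not depend on $\psi$. Summing over $t$ and using (8), we get

$$
\mathbb E_{\rm test}W_1\Big(\operatorname{Law}\Big(\sum_td_t\Big),\mathcal N(0,V^\circ)\Big)
\le C\big(a+a^{-1}\Lambda^{1/2}N^{-1/2}+a^{-2}N^{-1/2}\big)\le CN^{-1/6}.
$$

Adding $U^\top\rho$ changes the first law by at most $(\mathbb E\|U^\top\rho\|^2)^{1/2}$. The same quantity bounds $W_1(\mathcal N(0,V^\circ),\mathcal N(0,V))$. To see this, couple the two laws through a Gaussian vector with the covariance of $(\sum_td_t,U^\top\rho)$. Lemma A.4 now proves (a).

For (b), part (a) controls the mean of $\mathbb E_{\rm test}\Psi(U,U^\top w_N)$. To control its fluctuations, smooth $\Psi$ in $z$ as above and put $\Phi(w)=\mathbb E_{\rm test}\Psi_a(U,U^\top w)$. By Assumption 3.3, we can take $L_1=CN^{-1/2}$ and $L_2=C/(aN)$. Lemma A.2 bounds the standard deviation of $\Phi(w_N)$ by $CN^{-1/3}$. Smoothing costs a further $Ca$. ∎

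*Proof of Corollary 4.2.* Apply Theorem 4.1(b) to $F(z)s(U,z)$ and to $\bar f(U)s(U,z)$. By part (a), $\mathbb E_{\rm test}|\bar f(U)-\mathbb EF(Z_U)|\le C\ell N^{-1/6}$. In particular,

$$
\mathbb E\,\big|\mathbb E_{\rm test}[\bar f\,s(U,U^\top w_N)]-\mathbb E_{\rm test}[\mathbb EF(Z_U)\cdot\mathbb Es(U,Z_U)]\big|\le C\ell N^{-1/6}. \tag{9}
$$

Subtracting the two approximations proves the corollary. ∎

### A.3 The covariance estimator

*Proof of Theorem 5.1.* Given $\mathcal F_N$, a pair of probes has the form $\delta_t^\pm=L_t^\pm\xi$, with $\xi$ a standard Gaussian vector. The matrices $R_t^\pm=L_t^\pm(L_t^\pm)^\top$ satisfy Lemma A.1 with $M_t=(1\pm\sigma_t)J_t$. The cross-covariance $\Gamma_t=L_t^+(L_t^-)^\top$ is $\mathcal F_t$-measurable, and

$$
\mathbb E\|\Gamma_t\|^2\le\mathbb E\big[\|R_t^+\|\,\|R_t^-\|\big]\le C\Lambda^2 .
$$

Since $(1+\sigma_t)(1-\sigma_t)=0$,

$$
\Gamma_t=\Gamma_{t-1}+(1+\sigma_t)H_t\Gamma_{t-1}+(1-\sigma_t)\Gamma_{t-1}H_t^\top+r_tr_t^\top .
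$$

Put $\tilde A_t=A_t(w_{t-1})-\bar A_t$ and $\Xi_t=\Gamma_t-\mathbb E[\Gamma_t\mid\mathcal F_{t-1}]$. Taking conditional expectations and unrolling gives

$$
\Gamma_N=\sum_tP_t\Big[B_t(w_{t-1})+\tilde A_t\Gamma_{t-1}+\Gamma_{t-1}\tilde A_t^\top-\bar A_t\Gamma_{t-1}\bar A_t^\top+\Xi_t\Big]P_t^\top .
$$

Let $u,u'$ be columns of $U$, and set $v_t=P_t^\top u$ and $v_t'=P_t^\top u'$. We bound the contributions to $u^\top\Gamma_Nu'$ in $L^1$, over both training and $U$.

By (7) and (8), the $B_t$ terms sum to the corresponding entry of $V(U)$, up to $CN^{-1/5}$.

Assumption 3.3 gives $\mathbb E_{\rm test}\|\tilde A_t^\top v_t\|^2\le C\|\tilde A_t\|_F^2/N$, and likewise for $v_t'$. By Lemma A.3 and Cauchy–Schwarz, the terms containing $\tilde A_t$ contribute at most

$$
CN\cdot N^{-1/2}\Lambda^{1/4}N^{-3/4}\cdot\Lambda=C\Lambda^{5/4}N^{-1/4}\le CN^{-1/5}.
$$

The terms $\bar A_t\Gamma_{t-1}\bar A_t^\top$ contribute at most $C\Lambda/N$.

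For fixed $U$, the variables $v_t^\top\Xi_tv_t'$ are martingale differences. Cauchy–Schwarz and Assumption 3.1 bound each second moment by $CN^{-2}(1+\mathbb E\|\Gamma_{t-1}\|^2)$. Their sum therefore contributes at most $C\Lambda N^{-1/2}$.

Together, these bounds give

$$
\mathbb E\,\mathbb E_{\rm test}\|U^\top\Gamma_NU-V(U)\|\le CN^{-1/5}. \tag{10}
$$

Given $\mathcal F_N$ and $U$, the mean of $\hat V(U)$ is the symmetric part of $U^\top\Gamma_NU$. It remains to bound the noise from $\xi$. We use $\operatorname{Var}(\xi^\top Q\xi)\le2\|Q\|_F^2$, valid for any square matrix $Q$.

For (a), the average of $S$ products $(u^\top\delta_N^+)(u'^\top\delta_N^-)$ has conditional standard deviation at most

$$
S^{-1/2}\big(u^\top R_N^+u+u'^\top R_N^-u'\big).
$$

By Assumption 3.3 and Lemma A.1 with $p=1$, this has expectation at most $CS^{-1/2}$.

For (b), each weighted average has the form $(\delta_N^+)^\top\Omega\,\delta_N^-$, where $\Omega=\mathbb E_{\rm test}[\omega\,uu'^\top]$. If tildes denote an independent test input, then

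$$
\|\Omega\|_F^2\le\mathbb E_{\rm test}\tilde{\mathbb E}_{\rm test}\big[|u^\top\tilde u|\,|u'^\top\tilde u'|\big]\le K/N .
$$

The conditional variance is thus at most $2K\|R_N^+\|\|R_N^-\|/N$. The resulting $L^1$ error is at most $C\Lambda N^{-1/2}$. Combining these bounds with (10) proves both parts. ∎

*Proof of Corollary 5.2.* Clip $z-\mu(U)$ to $[-T,T]$, with $T\ge1$, and multiply by $h(z)$. The resulting function is $2\ell T$-Lipschitz. By (7), $\mathbb E_{\rm test}V\le C$, so clipping costs at most $C/T$ under both the actual and the Gaussian law.

Take $T=N^{1/12}$. Theorem 4.1(b) shows that $\mathbb E_{\rm test}[(l-\mu)h(l)]$ is within $C\ell N^{-1/12}$ in $L^1$ of

$$
\mathbb E_{\rm test}\mathbb E[(Z_U-\mu)h(Z_U)]=\mathbb E_{\rm test}[V\,\mathbb Eh'(Z_U)],
$$

where the equality is Gaussian integration by parts.

Replace $V$ by $V^\circ$ using (7), apply Theorem 4.1(b) to $V^\circ(U)h'(z)$, and use (7) again. This reaches $\mathbb E_{\rm test}[Vh'(l)]$ with error $C\ell N^{-1/6}$. Theorem 5.1(b) with $\omega=h'(l)/\ell$ completes the proof. ∎

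### A.4 The debiasing guarantee

*Proof of Theorem 5.3.* For $\lambda>0$, let $Z_1,Z_2$ be independent $\mathcal N(\mu(U),\lambda V(U))$ vectors, and define $T(\lambda)=\mathbb E_{\rm test}\mathbb E[F(Z_1)s(U,Z_2)]$. By (9), it suffices to estimate $T(1)$.

We first show that

$$
\mathbb E|\hat T(\lambda)-T(\lambda)|\le C\ell\varepsilon\qquad\text{for }2\le\lambda\le3. \tag{11}
$$

Projection onto the positive semidefinite cone is nonexpansive in Frobenius norm, and $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$ for positive semidefinite $A,B$. By Theorem 5.1(a), replacing $\hat V_i$ by $V(U_i)$ in Algorithm 2 therefore costs at most $C\ell(N^{-1/10}+S^{-1/4})$.

After this replacement, the summands are independent given $w_N$. Replacing their average by its conditional mean costs at most $m^{-1/2}$. That mean is the test average of a deterministic $2\ell$-Lipschitz function of $U^\top w_N$. By Theorem 4.1(b), we may replace $U^\top w_N$ by $Z_U$ at a cost of $C\ell N^{-1/6}$.

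The two arguments are now jointly Gaussian given $U$. Each has covariance $V+(\lambda-1)V=\lambda V$, and their cross-covariance is $V-V=0$. This proves (11).

Next, write

$$
T(\lambda)=(2\pi\lambda)^{-k}\int_{\mathbb R^{2k}}\chi(y)\,e^{-\|y\|^2/(2\lambda)}\,dy,
$$

where $\chi(y)=\mathbb E_{\rm test}[F(\mu+V^{1/2}y_1)\,s(U,\mu+V^{1/2}y_2)]\in[0,1]$. This formula extends $T$ analytically to $\operatorname{Re}\lambda>0$, with $|T(\lambda)|\le(|\lambda|/\operatorname{Re}\lambda)^k$. Hence $x\mapsto T(\lambda(x))$ is analytic in the unit disc and bounded by $C$ on $|x|=9/10$. The nodes satisfy $\lambda(x_j)\in[2,3]$, and $\lambda(-1/3)=1$.

By the residue theorem, the error of interpolating the exact values is

$$
\frac1{2\pi i}\oint_{|x|=9/10}\frac{T(\lambda(x))}{x+1/3}\prod_{j=0}^q\frac{-1/3-x_j}{x-x_j}\,dx .
$$

Each factor in the product has modulus at most $(13/30)/(8/10)=13/24$. This error is therefore at most $C(13/24)^q$.

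The absolute values of the Lagrange weights at $-1/3$ sum to at most

$$
\sum_{j=0}^q\frac{(13/30)^q(10q)^q}{j!\,(q-j)!}=\frac{(26q/3)^q}{q!}\le24^q .
$$

By (11), $\mathbb E|\hat T_s-T(1)|\le C(13/24)^q+C\ell\,24^q\varepsilon$. For $\varepsilon<1$, our choice of $q$ makes both terms at most $C\ell\varepsilon^{1/7}$, because $\log_{45}(24/13)>1/7$ and $1-\log_{45}24>1/7$. For $\varepsilon\ge1$, we have $q=1$ and $|\hat T_s|\le24$, so the claim is immediate. ∎

*Proof of Corollary 5.4.* Put $\mathrm{Bias}_M(\pi)=\max_j|\mathbb E_{\rm test}[(\pi(f)-\bar f)h_j(f)]|$. Each $h_j$ is an average of threshold indicators. Conversely, each nonzero threshold indicator on $[0,1]$ agrees with some $h_j$ outside one open bin. Hence

$$
\mathrm{Bias}_M(\pi)\le\mathrm{Bias}(\pi)\le\mathrm{Bias}_M(\pi)+\beta_M .
$$

Every product $\pi h_j$ is nondecreasing with values in $[0,1]$. Its empirical and test averages thus differ by at most the Kolmogorov distance $\Delta$ between the empirical and test laws of $f$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\Delta\le Cm^{-1/2}$.

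Uniformly in $\pi$, the objective (3) therefore differs from $\mathrm{Bias}_M(\pi)$ by at most

$$
\Delta'=\Delta+\sum_{j=0}^M\big|\hat T_{h_j\circ F}-\mathbb E_{\rm test}[\bar f\,h_j(f)]\big|.
$$

Each $h_j\circ F$ is $M\ell$-Lipschitz, so Theorem 5.3 gives $\mathbb E\Delta'\le C\ell M^2\varepsilon^{1/7}$. Since $\hat\pi$ minimizes (3),

$$
\mathrm{Bias}(\hat\pi)\le\inf_\pi\mathrm{Bias}(\pi)+2\Delta'+\beta_M .
$$

Taking expectations completes the proof. ∎
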